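# Generic Lipschitz stability and a sharp cubic error bound for smooth generalized weak vector variational inequalities on compact semi-algebraic sets

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how well the gap function of a typical generalized weak vector variational inequality controls the distance to its solution set. The feasible set is compact and semi-algebraic, and the ordering cone is semi-algebraic. We prove a Sard-type inequality for the subgradients of the gap function, without monotonicity, convexity of the feasible set or constraint qualifications. It follows that every solvable problem in an open and dense set of $C^2$ operators has two properties: its solution set is locally Lipschitz in the operator for the Hausdorff distance, and the distance to the solution set is at most a constant times the cube root of the gap. Both properties hold for almost every linear perturbation of a $C^\infty$ vector optimization problem. The error bound also holds for almost every linear perturbation of a continuous semi-algebraic objective. The exponent $1/3$ does not depend on the dimensions. It cannot be increased when the numbers of variables and criteria are equal and at least three.

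**Keywords** Error bound · Gap function · Generalized weak vector variational inequality · Generic stability · Semi-algebraic set

**Mathematics Subject Classification** 49J40 · 90C29 · 90C31 · 14P10

## 1 Introduction

Vector variational inequalities go back to Giannessi [11], and the stability of their solution sets is one of the main themes of the subject. Upper semicontinuity holds under mild assumptions, whereas lower semicontinuity and Hölder estimates are usually derived from monotonicity conditions (see [2,7]). For vector optimization, Yu [25] proved that the weakly efficient set is continuous at a residual set of problems, but this gives no rate.

Gap functions are a second main theme. Chen et al. [6] introduced set-valued gap functions. Their differential properties were studied in [16] for the weak vector variational inequality (WVVI, in short) and in [19] for its Minty form (MWVVI, in short). Zhu et al. [26] unified the two problems in a generalized weak vector variational inequality (GWVVI, in short), computed the contingent derivative of the underlying set-valued map, and deduced optimality conditions. These results do not tell how far a point with a small gap can be from the solution set. Such an estimate is needed if the gap is to serve as a stopping criterion.

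Error bounds of this kind have been studied for linear objectives [12,17] and under conditions of strong convexity type [23]. For polynomial data, Łojasiewicz inequalities give Hölder estimates [14,15]. The exponent then depends on the problem, and the general explicit exponents decay exponentially with the dimension. In scalar semi-algebraic optimization, on the other hand, almost every linear perturbation has quadratic growth, as shown by Drusvyatskiy et al. [9]. With several criteria the solution set is typically a continuum, and it contains degenerate points that no small perturbation removes. It is therefore not clear that any universal exponent exists.

Let $K\subset\mathbb R^n$ be nonempty, let $C\subset\mathbb R^m$ be a pointed closed convex cone with nonempty interior, and let $F(x,z)$ be an $m\times n$ matrix depending on two points. The (GWVVI) asks for $x\in K$ such that

$$F(x,z)(x-z)\notin \operatorname{int}C,\quad\forall z\in K.$$

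We denote its solution set by $S(F)$. Three special cases are of interest.

**Case (a)** If $F(x,z)=H(x)$, it is the (WVVI).

**Case (b)** If $F(x,z)=Q(z)$, it is the (MWVVI).

**Case (c)** If $F(x,z)=F_f(x,z):=\int_0^1\nabla f(z+s(x-z))\,ds$, then $F(x,z)(x-z)=f(x)-f(z)$, and $S(F)$ is the set of weakly efficient points of $f$ on $K$.

The gap function of [26] is the set $W(x)$ of weak maximal elements of $G(x):=\{F(x,z)(x-z)\mid z\in K\}$. Suppose that $K$ is compact and that $K$ and $C$ are semi-algebraic. We find an open and dense set of $C^2$ operators such that, near each solvable member of it,

$$d_H(S(F),S(F'))\le c\|F-F'\|_{C^1},\qquad d(x,S(F))\le c\,d(0,W(x))^{1/3},\quad\forall x\in K. \tag{1}$$

The same is true within Case (b) and within Case (c). Every $C^\infty$ operator is moved into this set by almost every perturbation consisting of a constant matrix and a scalar multiple of a Tikhonov term. In Case (c), linear perturbations of $f$ alone suffice. They also give the error bound when $f$ is only continuous and semi-algebraic. For $m=n\ge3$, the exponent $1/3$ is optimal on a nonempty open set of problems.

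The closest earlier genericity results are [9], Wan's stable stratifications of local Pareto optima on manifolds with corners [24], and the theorem of Daniilidis and Pang [8] that closed-valued semi-algebraic maps are generically strictly continuous. The last one gives Lipschitz dependence within a finite-dimensional semi-algebraic family. In (1) the operators need not be semi-algebraic, the constant is uniform over a $C^2$ neighborhood, and the error bound has a universal exponent.

The paper is organized as follows. Section 2 fixes the notation and collects the geometric tools. Section 3 proves a generic inequality for the subgradients of the gap function. Section 4 derives (1), gives applications to optimality conditions, discretization and monotone problems, and presents examples on sharpness.

## 2 Notations and preliminaries

Throughout, $K$ is nonempty, compact and semi-algebraic, $C$ is also semi-algebraic, and $e\in\operatorname{int}C$ is fixed. We fix a closed ball $U$ with $K\subset\operatorname{int}U$. The space $\mathbb B$ of $m\times n$ matrices carries the Frobenius inner product, and $d_H$ is the Hausdorff distance.

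We write $T(X,x)$ for the contingent cone, $N(X,x)$ for the limiting normal cone, and $\partial$ for the Clarke subdifferential (see [22]). If $X$ is closed and semi-algebraic, so is the graph of $N(X,\cdot)$. We use the standard facts of semi-algebraic geometry [3]: quantifier elimination, semi-algebraic selection, cylindrical decomposition and Whitney stratification.

Consider the Gerstewitz scalarization [10]

$$\chi(y):=\min_{\lambda\in\Lambda}\lambda^Ty,\qquad \Lambda:=\{\lambda\mid \lambda^Te=1,\ \lambda^Ty\ge0\ \ \forall y\in C\}.$$

The set $\Lambda$ is compact. The function $\chi$ is concave, positively homogeneous and Lipschitz, with constant $\ell$, say. Moreover, $C=\{\chi\ge0\}$, $\operatorname{int}C=\{\chi>0\}$, and

$$\chi(y+se)=\chi(y)+s,\qquad \chi(y-y')\le\chi(y)-\chi(y'). \tag{2}$$

For continuous $F$, put

$$g_F(x,z):=F(x,z)(x-z),\qquad \gamma_F(x):=\max_{z\in K}\chi(g_F(x,z)).$$

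Recall that $W(x)=\{w\in G(x)\mid (w+\operatorname{int}C)\cap G(x)=\emptyset\}$.

**Proposition 2.1**

(i) *For $x\in K$ we have $0\le\gamma_F(x)\le\ell\,d(0,W(x))$, and $\gamma_F(x)=0$ if and only if $x\in S(F)$.*

(ii) *For any $y\in\mathbb R^m$, a maximizer of $\chi(y-f(\cdot))$ on a set is weakly efficient for $f$ on that set.*

*Proof* Taking $z=x$ gives $\gamma_F(x)\ge0$, and the description of $S(F)$ follows. If $w\in W(x)$ and $y\in G(x)$, then $\chi(y-w)\le0$, so $\chi(y)\le\ell\|w\|$. Part (ii) follows from (2). □

**Definition 2.1** The symbol $\mathcal F$ denotes one of the following spaces, with the norm of $C^2(U\times U,\mathbb B)$. To each we attach a Tikhonov term $R\in\mathcal F$.

1. $\mathcal F_G:=C^2(U\times U,\mathbb B)$, with $R(x,z):=e(z-x)^T$.
2. $\mathcal F_M:=\{F\in\mathcal F_G\mid F\text{ does not depend on }x\}$, with $R(x,z):=ez^T$.
3. $\mathcal F_O:=\{F_f\mid f\in C^3(U,\mathbb R^m)\}$, with $R(x,z):=e(z+x)^T$.

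For $p=(A,\tau)\in P:=\mathbb B\times\mathbb R$, let $F^p:=F+A+\tau R$.

In $\mathcal F_O$ this perturbation replaces $f(x)$ by $f(x)+Ax+\tau\|x\|^2e$. In all three cases,

$$g_{F^p}(x,z)=g_F(x,z)+(A+\tau R(x,x))(x-z)-\tau\|x-z\|^2e. \tag{3}$$

The next two lemmas are essentially known, and we prove them in the form needed here. Lemma 2.1 combines a weak form of Puiseux's theorem with parameters and the projection formula of [4]. Lemma 2.2 is Mather's refinement of the transversality argument [18], in the form isolated by Ichiki [13].

**Lemma 2.1** *Let $O$ be an open ball in a Euclidean space. Consider finitely many semi-algebraic maps $\phi$ on $O\times(0,1)$, each with values in a closed semi-algebraic set $X_\phi$. Then there are $q\in O$ and $t_0,c>0$ such that, for $0<t<t_0$, each $\phi$ is $C^1$ near $(q,t)$ and*

(i) $\|\nabla_q\phi(q,t)\|\le c\|\phi(q,t)\|$;

(ii) *$\nu^T\nabla_q\phi(q,t)=0$ for all $\nu\in N(X_\phi,\phi(q,t))$.*

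*Proof* Call $O'\times(0,t')$ a box if $O'\subset O$ is an open ball and $0<t'\le1$. By cylindrical decomposition, if a box is partitioned into finitely many semi-algebraic sets, then one of them contains a box. We shrink the box finitely many times in this way.

First, we may assume that each $\phi$ is $C^1$ and takes values in a single stratum of a Whitney stratification of $X_\phi$. A regular normal at a point is orthogonal to the stratum through that point. By Whitney's condition (a), so is a limiting normal. This gives (ii).

For (i), it suffices to treat a scalar component of constant sign, say $\phi>0$. For each $q$ we have $\phi(q,t)=a(q)t^{r(q)}(1+o(1))$, with $a(q)>0$ and $r(q)$ rational. The countably many level sets of $r$ are semi-algebraic, so one of them has nonempty interior. Thus we may assume that $r$ is constant, $a$ is $C^1$, and $\nabla a/a$ is bounded.

The function $\psi:=\phi/(at^r)$ tends to $1$ for each $q$ as $t\downarrow0$. Hence no box lies in $\{\psi<1/2\}$, and by the mean value theorem no box lies in $\{\pm\partial\psi/\partial q_l>1\}$. So on a smaller box $\psi\ge1/2$ and $\nabla_q\psi$ is bounded. There $\nabla_q\phi/\phi=\nabla a/a+\nabla_q\psi/\psi$ is bounded. □

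**Lemma 2.2** *Let $P_0$ be a Euclidean space, $V$ an open subset of a Euclidean space, $J:P_0\times V\to\mathbb R^k$ a $C^\infty$ map, and $\Sigma\subset\mathbb R^k$ a $C^\infty$ submanifold. Then almost every $p\in P_0$ has the following property. Whenever $J(p,v)\in\Sigma$, for every $\dot p\in P_0$ there is $\dot v$ with $\nabla J(p,v)(\dot p,\dot v)\in T(\Sigma,J(p,v))$.*

*Proof* Using a countable cover, we may assume that $\Sigma$ is the zero set of a submersion $\sigma$. Put $\Theta:=\sigma\circ J$, and let $E_r$ be the set of zeros of $\Theta$ at which $\nabla\Theta$ has rank $r$. Near a point of $E_r$, some $r$ components of $\Theta$ have independent gradients. They define a manifold that locally contains $E_r$ and has tangent space $\ker\nabla\Theta$ at the points of $E_r$. Countably many such manifolds cover each $E_r$. A common regular value of their projections to $P_0$ has the required property, so Sard's theorem completes the proof. □

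## 3 Differential properties of the gap function

In this section we show that, generically, the sensitivity of the gap function to the perturbation $p$ is controlled by its sensitivity to $x$. Let $I:=\{1,\dots,mn+n+2\}$. By *weights* we mean numbers $\theta_i\ge0$ with sum $1$.

**Definition 3.1** A pair $(z,\lambda)\in K\times\Lambda$ is *active* for $F$ at $x\in\operatorname{int}U$ if

$$\lambda^Tg_F(x,z)=\chi(g_F(x,z))=\gamma_F(x),\qquad \nabla_zg_F(x,z)^T\lambda\in N(K,z).$$

**Proposition 3.1** *Let $F\in\mathcal F$ and $\Gamma(p,x):=\gamma_{F^p}(x)$. Then $\Gamma$ is locally Lipschitz on $P\times\operatorname{int}U$, and every element of $\partial\Gamma(p,x)$ has the form*

$$\sum_{i\in I}\theta_i\nabla_{(p,x)}\big[\lambda_i^Tg_{F^p}(x,z_i)\big],$$

*with weights $\theta_i$ and pairs $(z_i,\lambda_i)$ active for $F^p$ at $x$. The analogous statement holds for $\partial\gamma_F(x)$, with gradients in $x$ only.*

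*Proof* The function $\Gamma$ is a maximum of locally equi-Lipschitz functions. Suppose that it is differentiable at $(p,x)$, and let $z$ be a maximizer. We have $-\chi(g_{F^{p'}}(x',z'))\ge-\Gamma(p',x')$ for all $z'\in K$, with equality at $(p,x,z)$. Hence $(-\nabla\Gamma(p,x),0)$ is a regular subgradient of the left-hand side plus the indicator function of $\{z'\in K\}$.

The sum and chain rules [22, Chap. 10] give $\lambda$ such that $(z,\lambda)$ is active and $\nabla\Gamma(p,x)=\nabla_{(p,x)}[\lambda^Tg_{F^p}(x,z)]$. Limits of active pairs are active, and $\partial\Gamma$ is the convex hull of the limits of gradients. Carathéodory's theorem gives the formula. The same argument applies with $p$ fixed. □

**Definition 3.2** A *configuration* for $F$ consists of $x\in K$, $\nu\in N(K,x)$, weights $\theta_i$, and pairs $(z_i,\lambda_i)$ active for $F$ at $x$, where $i\in I$. With $h_i:=x-z_i$, put

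$$M:=\sum_i\theta_i\lambda_ih_i^T,\qquad D:=\|M\|+\sum_i\theta_i\|h_i\|^2, \tag{4}$$

$$\rho:=\Big\|\sum_i\theta_i\nabla_xg_F(x,z_i)^T\lambda_i+\nu\Big\|.$$

We call $F_0$ *regular in* $\mathcal F$ if there is $c>0$ such that

$$D\le c\,(\rho+\gamma_F(x)) \tag{5}$$

for every $F$ in a neighborhood of $F_0$ in $\mathcal F$ and every configuration for $F$.

The following lemma is the reason why linear perturbations suffice in vector optimization. It treats the coordinates of the $h_i$ as approximate eigenvalues of one matrix and then squares that matrix. This is related to the classical focal point argument for families of lines (cf. [21]).

**Lemma 3.1** *Let $\theta_i$ be finitely many weights, $\lambda_i\in\Lambda$, and $h_i\in\mathbb R^n$ with $\|h_i\|\le b$. Let $w:\mathbb B\to\mathbb R^m$ be linear with norm at most $b$. Suppose that, for all $A\in\mathbb B$,*

$$|\lambda_i^T(w(A)-Ah_i)|\le\varepsilon_i\|A\|,\qquad \Big|\sum_i\theta_i\lambda_i^Tw(A)\Big|\le\varepsilon\|A\|.$$

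*Then the number $D$ in (4) satisfies $D\le c(\varepsilon+\sum_i\theta_i\varepsilon_i)$, where $c$ depends only on $b$, $n$ and $e$.*

*Proof* Since $\langle M,A\rangle=\sum_i\theta_i\lambda_i^TAh_i$, we have $\|M\|\le\varepsilon+\sum_i\theta_i\varepsilon_i$.

Fix a unit vector $u\in\mathbb R^n$. Put $\alpha_i:=u^Th_i$, and define an $m\times m$ matrix $Y$ by $Yy:=w(yu^T)$. Then

$$\|\lambda_i^T(Y-\alpha_i\mathrm{Id})\|\le\varepsilon_i,\qquad \Big\|\sum_i\theta_i\lambda_i^TY\Big\|\le\varepsilon.$$

Multiply the first row vector by $(Y+\alpha_i\mathrm{Id})e$ and the second by $Ye$. As $\lambda_i^Te=1$, we get

$$|\lambda_i^TY^2e-\alpha_i^2|\le2b\|e\|\varepsilon_i,\qquad \Big|\sum_i\theta_i\lambda_i^TY^2e\Big|\le b\|e\|\varepsilon.$$

Therefore $\sum_i\theta_i(u^Th_i)^2\le2b\|e\|(\varepsilon+\sum_i\theta_i\varepsilon_i)$. Summing over an orthonormal basis completes the proof. □

**Theorem 3.1** *Let $F\in\mathcal F$ be of class $C^\infty$.*

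(i) *$F^p$ is regular in $\mathcal F$ for almost every $p\in P$.*

(ii) *If $\mathcal F=\mathcal F_O$, then $F+A$ is regular in $\mathcal F_O$ for almost every $A\in\mathbb B$.*

*Consequently, the regular elements form an open and dense subset of $\mathcal F$.*

*Proof* Regularity is open by definition, and $C^\infty$ maps are dense in $\mathcal F$. So the last assertion follows from (i). For $\mathcal F_O$, (i) follows from (ii) by Fubini's theorem. Put $P_0:=\mathbb B\times\{0\}$ if $\mathcal F=\mathcal F_O$, and $P_0:=P$ otherwise. We prove regularity for almost every $p\in P_0$.

*Step 1. Failure of regularity is detected by a semi-algebraic set of jets.* For any $F\in\mathcal F$ and $h=x-z$,

$$g_F(x,z)=H(x)h+B(x,z)[h,h],$$

where $H(x):=F(x,x)$ and $B(x,z)[u,v]:=-\int_0^1(\nabla_zF(x,x-sh)u)v\,ds$. Define

$$j(F,x,(z_i)):=\big(x,\ H(x),\ \nabla H(x),\ (z_i,\ B(x,z_i),\ \nabla B(x,z_i))_{i\in I}\big).$$

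This tuple depends continuously on $(F,x,(z_i))$ for the $C^2$ norm. It belongs to a Euclidean space $\mathcal J$, whose general element we write as $j=(x,H,H',(z_i,B_i,B_i')_{i\in I})$. For arbitrary $j\in\mathcal J$, put $h_i:=x-z_i$ and

$$g_i:=Hh_i+B_i[h_i,h_i],$$

$$L_i(u,v):=(H'u)h_i+H(u-v)+(B_i'(u,v))[h_i,h_i]+B_i[u-v,h_i]+B_i[h_i,u-v].$$

When $j=j(F,x,(z_i))$, these are the value and the derivative of $g_F$ at $(x,z_i)$. For a direction $\dot j\in\mathcal J$, put

$$\omega_0:=\dot H-H'\dot x,\qquad \omega_i:=\dot B_i-B_i'(\dot x,\dot z_i),\quad i\in I.$$

By the product rule, the derivative of $g_i$ at $j$ in the direction $\dot j$ is

$$\dot g_i=L_i(\dot x,\dot z_i)+\omega_0h_i+\omega_i[h_i,h_i]. \tag{6}$$

For $t>0$, let $Z_t$ be the set of $j\in\mathcal J$ with $x,z_i\in K$ for which there exist weights $\theta_i$, $\lambda_i\in\Lambda$, $\nu\in N(K,x)$ and $\gamma\ge0$ such that

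$$y_i:=g_i-\gamma e\in C,\qquad \lambda_i^Ty_i=0,\qquad L_i(0,\cdot)^T\lambda_i\in N(K,z_i),\qquad \rho+\gamma<tD. \tag{7}$$

Here $\rho:=\|\sum_i\theta_iL_i(\cdot,0)^T\lambda_i+\nu\|$, and $D$ is given by (4). Note that (7) forces $D>0$. If $\mathcal F=\mathcal F_O$, we also require $L_i(\cdot,0)=H$ for all $i$. This holds for the jets of every $F_f$, because $\nabla_xg_{F_f}(x,z)=\nabla f(x)=F_f(x,x)$.

The set $Z:=\bigcap_{t>0}\operatorname{cl}Z_t$ is semi-algebraic. If an element $\tilde F$ of $\mathcal F$ is not regular, there are $F_k\to\tilde F$ and configurations for $F_k$ whose jets lie in $Z_{1/k}$. By compactness of $K$, we get $j(\tilde F,x,(z_i))\in Z$ for some $x,z_i\in K$.

*Step 2. Tangent spaces of manifolds in $Z$.* Call a subspace of $\mathcal J$ *ample at $j$* if, for every $(A,\tau)\in P_0$, it contains a direction with

$$\omega_0=A,\qquad \omega_i[u,v]=-\tau(u^Tv)e,\quad i\in I. \tag{8}$$

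We claim that no nonempty semi-algebraic $C^\infty$ manifold $\Sigma\subset Z$ has an ample tangent space at each of its points.

Suppose that $\Sigma$ is such a manifold. Let $j_0:O\to\Sigma$ be a semi-algebraic local parametrization on an open ball. For $(q,t)\in O\times(0,1)$, select semi-algebraically a point $j\in Z_t$ with $\|j-j_0(q)\|\le t$, together with data satisfying (7). Apply Lemma 2.1 to $j-j_0$ and $\gamma$, to $x$ and $z_i$ as maps into $K$, and to $y_i$ as maps into $C$. Fix the resulting point $q$.

By ampleness there is a linear map $(A,\tau)\mapsto\dot q$ on $P_0$ such that $\nabla j_0(q)\dot q$ satisfies (8) at $j_0(q)$. From now on a dot denotes the derivative at $(q,t)$ in the direction $\dot q$. All estimates are for $t\downarrow0$, uniformly for $\|(A,\tau)\|\le1$.

Lemma 2.1(i) gives $\dot j=\nabla j_0(q)\dot q+O(t)$ and $\dot\gamma=O(\gamma)=O(tD)$. In particular $\dot x=O(1)$, and at the point $j$ we have

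$$\omega_0=A+O(t),\qquad \lambda_i^T\omega_i[h_i,h_i]=(-\tau+O(t))\|h_i\|^2.$$

Since $-\lambda_i\in N(C,y_i)$, Lemma 2.1(ii) gives

$$\lambda_i^T\dot y_i=0,\qquad \lambda_i^TL_i(0,\dot z_i)=0,\qquad \nu^T\dot x=0.$$

Combining these relations with (6) and (7), we obtain

$$\lambda_i^TL_i(\dot x,0)+\lambda_i^T\omega_0h_i-\tau\|h_i\|^2=O(tD+t\|h_i\|^2), \tag{9}$$

$$\sum_i\theta_i\lambda_i^TL_i(\dot x,0)=O(\rho)=O(tD). \tag{10}$$

Suppose first that $P_0=P$. As $\omega_0$ does not depend on $i$, we have $\sum_i\theta_i\lambda_i^T\omega_0h_i=\langle M,A\rangle+O(t\|M\|)$. So (9) and (10) yield

$$\langle M,A\rangle-\tau\sum_i\theta_i\|h_i\|^2=O(tD).$$

Since $(A,\tau)$ is arbitrary in the unit ball, $D=O(tD)$.

Now let $\mathcal F=\mathcal F_O$. Then $\tau=0$ and $L_i(\dot x,0)=H\dot x$ for all $i$. The linear map $A\mapsto\omega_0$ equals $\mathrm{Id}+O(t)$, so it has a uniformly bounded inverse for small $t$. Hence $w(\omega_0):=-H\dot x$ defines a uniformly bounded linear map on $\mathbb B$. By (9) and (10), Lemma 3.1 applies with $\varepsilon_i=O(tD+t\|h_i\|^2)$ and $\varepsilon=O(tD)$. Again $D=O(tD)$.

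In both cases this contradicts $D>0$ for small $t$, and the claim follows.

*Step 3. Almost every perturbation avoids $Z$.* Partition $Z$ into finitely many semi-algebraic $C^\infty$ manifolds. In each of them, the points with an ample tangent space form a semi-algebraic set. By Step 2 this set has empty relative interior, so it is empty or has smaller dimension. Partition it in turn, and repeat. We obtain finitely many manifolds $\Sigma_l$ such that every $j\in Z$ lies on some $\Sigma_l$ whose tangent space is not ample at $j$.

Consider the $C^\infty$ map $J(p,x,(z_i)):=j(F^p,x,(z_i))$, where $p\in P_0$ and $x,z_i\in\operatorname{int}U$. Its derivative in a direction $(\dot A,\dot\tau,\dot x,(\dot z_i))$ has

$$\omega_0=\dot A+\dot\tau R(x,x),\qquad \omega_i[u,v]=-\dot\tau(u^Tv)e,$$

whatever $\dot x$ and $\dot z_i$ are. By Lemma 2.2, for almost every $p\in P_0$, the map $J(p,\cdot)$ meets each $\Sigma_l$ only at points where its tangent space is ample. For such $p$ it does not meet $Z$, and $F^p$ is regular by Step 1. □

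## 4 Stability and error bounds for the (GWVVI)

We first turn (5) into a distance estimate.

**Lemma 4.1** *Let $F_0$ be regular in $\mathcal F$. There are a bounded neighborhood $\mathcal V$ of $F_0$ in $\mathcal F$ and $\kappa,\delta_0>0$ with the following property. If $F\in\mathcal V$, $x_0\in K$, $\|A\|+|\tau|\le\delta_0$ and*

$$\chi\big(g_F(x_0,z)+A(x_0-z)\big)\le\tau\|x_0-z\|^2,\quad\forall z\in K, \tag{11}$$

*then $S(F)\ne\emptyset$ and $d(x_0,S(F))\le\kappa(\|A\|+|\tau|)$.*

*Proof* Choose $\mathcal V$ and $r>0$ such that (5) holds for all $F^p$ with $F\in\mathcal V$ and $\|p\|\le2r$. By (3), the $p$-component of a subgradient in Proposition 3.1 is

$$\Big(M,\ \langle M,R(x,x)\rangle-\sum_i\theta_i\|h_i\|^2\Big).$$

Hence there is $c$, independent of $F\in\mathcal V$, such that

$$\|\pi\|\le c\,(\|\xi+\nu\|+\Gamma(p,x)) \tag{12}$$

whenever $\|p\|\le2r$, $x\in K$, $(\pi,\xi)\in\partial\Gamma(p,x)$ and $\nu\in N(K,x)$.

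By (3), condition (11) means that $\Gamma(p_0,x_0)=0$ for $p_0:=(A-\tau R(x_0,x_0),\tau)$. Take $\delta_0$ so small that $\|p_0\|\le r$. Let $a:=2c+1$ and $\varepsilon>0$, and let $(p,x)$ minimize

$$\log(\Gamma(p,x)+\varepsilon)+a\|p\|+\|x-x_0\|$$

subject to $\|p\|\le2r$ and $x\in K$. Comparison with $(p_0,x_0)$ gives

$$\log(1+\Gamma(p,x)/\varepsilon)+a\|p\|+\|x-x_0\|\le a\|p_0\|. \tag{13}$$

In particular $\|p\|\le r$, so the constraint on $p$ is inactive. If $p\ne0$, Fermat's rule and the sum rule give $(\pi,\xi)\in\partial\Gamma(p,x)$ and $\nu\in N(K,x)$ with

$$\|\pi\|=a(\Gamma(p,x)+\varepsilon),\qquad \|\xi+\nu\|\le\Gamma(p,x)+\varepsilon.$$

Then (12) implies $a\le2c$, which is false. So $p=0$, and (13) gives $\|x-x_0\|\le a\|p_0\|$ and $\gamma_F(x)\le\varepsilon\exp(ar)$. Letting $\varepsilon\downarrow0$ along a subsequence, we obtain a point of $S(F)$ within distance $a\|p_0\|$ of $x_0$. □

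We now prove the main result. The penalization in its second part is a finite-dimensional instance of the Borwein–Preiss principle [5].

**Theorem 4.1** *Let $F_0$ be regular in $\mathcal F$ and $S(F_0)\ne\emptyset$. Then there are a neighborhood $\mathcal V$ of $F_0$ in $\mathcal F$ and $c>0$ such that, for all $F,F'\in\mathcal V$, the solution sets are nonempty and*

(i) $d_H(S(F),S(F'))\le c\|F-F'\|_{C^1}$;

(ii) *$d(x,S(F))^3\le c\,\gamma_F(x)\le c\ell\,d(0,W(x))$ for all $x\in K$.*

*Proof* (i) Let $E:=F'-F$, $\eta:=\|E\|_{C^1}$ and $x\in S(F')$. Since $\|E(x,z)-E(x,x)\|\le\eta\|x-z\|$, we have

$$\chi\big(g_F(x,z)+E(x,x)(x-z)\big)\le\chi(g_{F'}(x,z))+\ell\eta\|x-z\|^2\le\ell\eta\|x-z\|^2,\quad\forall z\in K.$$

If $\mathcal V$ is small enough, Lemma 4.1 gives $d(x,S(F))\le\kappa(1+\ell)\eta$. Taking $F'=F_0$ shows that $S(F)\neq\emptyset$, and exchanging $F$ and $F'$ proves (i).

(ii) All constants below are uniform for $F\in\mathcal V$ and points of $K$. Let $\gamma_F(x)=\delta^3>0$, and let $x'$ maximize $\chi(g_F(x,z))-\delta\|x-z\|^2$ over $z\in K$. The maximum is nonnegative, so $\|x-x'\|\le\delta$.

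For $z\in K$, put $h':=x'-z$. Maximality and (2) give

$$\chi\big(g_F(x,z)-g_F(x,x')\big)\le\delta\|h'\|^2+2\delta(x-x')^Th'. \tag{14}$$

We also have the identity

$$g_F(x',z)-g_F(x,z)+g_F(x,x')=\big(F(x',z)-F(x,z)\big)h'+\big(F(x,x')-F(x,z)\big)(x-x'). \tag{15}$$

Since the second derivatives of $F$ are bounded,

$$F(x',z)-F(x,z)=F(x',x')-F(x,x')+O(\delta\|h'\|),$$

$$F(x,x')-F(x,z)=\nabla_zF(x,x')h'+O(\|h'\|^2).$$

So the right-hand side of (15) equals $A'h'+O(\delta\|h'\|^2)$, where $A'\in\mathbb B$ does not depend on $z$ and $\|A'\|=O(\delta)$. Together with (14), this shows that (11) holds at $x'$ with

$$A=-A'-2\delta e(x-x')^T=O(\delta),\qquad \tau=O(\delta).$$

For $\delta$ below a fixed threshold, Lemma 4.1 gives $d(x,S(F))\le\delta+d(x',S(F))=O(\delta)$. For larger $\delta$, the estimate follows from $d(x,S(F))\le\operatorname{diam}K$. The last inequality in (ii) is Proposition 2.1(i). □

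*Remark 4.1* Theorems 3.1 and 4.1 prove (1). In Case (c), solutions always exist by Proposition 2.1(ii). Hence, for every $C^\infty$ objective $f$ and almost every $A$, the objective $f+A$ satisfies the cubic error bound. On a $C^3$ neighborhood of it, the weakly efficient set is Lipschitz with respect to the $C^2$ norm of the objective.

For the error bound in vector optimization, smoothness can be replaced by semi-algebraicity. Even Lipschitz continuity is not needed.

**Theorem 4.2** *Let $f:K\to\mathbb R^m$ be continuous and semi-algebraic, and let $S_A$ be the weakly efficient set of $f_A(x):=f(x)+Ax$ on $K$. For every $A$ outside a semi-algebraic set of dimension less than $mn$, there is $c>0$ such that*

$$d(x,S_A)^3\le c\max_{z\in K}\chi(f_A(x)-f_A(z)),\quad\forall x\in K.$$

*Proof* The exceptional set is semi-algebraic. Suppose that it contains an open ball $O$. Let $X:=\operatorname{gph}f$, and write $\bar x:=(x,f(x))$. Consider the (GWVVI) on the compact semi-algebraic set $X$ with the constant operator $L_A(x,y):=Ax+y$. Its scalar gap function $\gamma_A$ satisfies $\gamma_A(\bar x)=\max_z\chi(f_A(x)-f_A(z))$.

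For $A\in O$ and $t\in(0,1)$, there is $x_0\in K$ with $\gamma_A(\bar x_0)<td^3$, where $d:=d(x_0,S_A)>0$. Let $\bar x$ minimize $\gamma_A+2td^2\|\cdot-\bar x_0\|$ on $X$. Then $\gamma:=\gamma_A(\bar x)\le td^3$ and $\|x-x_0\|\le d/2$. By Fermat's rule and Proposition 3.1, applied to $X$, there is a configuration at $\bar x$ with active pairs $(\bar z_i,\lambda_i)$ and $\rho\le2td^2$.

Define $D$ by (4), using the vectors $h_i:=x-z_i\in\mathbb R^n$. Each $z_i$ lies in $S_A$ by Proposition 2.1(ii), so $D\ge d^2/4$. Thus

$$D>0,\qquad \rho+\gamma\le(8+4\operatorname{diam}K)\,tD.$$

Select a configuration with these two properties semi-algebraically in $(A,t)$. Apply Lemma 2.1 to $\gamma$, to $\bar x,\bar z_i\in X$, and to $y_i:=L_A(\bar x-\bar z_i)-\gamma e\in C$. At the resulting point $A$, differentiate in a direction $\dot A$ with $\|\dot A\|\le1$.

The linear map $w(\dot A):=-L_A\dot{\bar x}$ is bounded uniformly as $t\downarrow0$, by Lemma 2.1(i). Lemma 2.1(ii) gives $\lambda_i^T\dot y_i=0$, $\lambda_i^TL_A\dot{\bar z}_i=0$ and $\nu^T\dot{\bar x}=0$. Therefore

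$$\lambda_i^T(\dot Ah_i-w(\dot A))=\dot\gamma=O(tD),\qquad \sum_i\theta_i\lambda_i^Tw(\dot A)=O(\rho)=O(tD).$$

Lemma 3.1 yields $D=O(tD)$, a contradiction. □

We give three consequences. The first concerns two conditions from [26, Theorems 4.4 and 4.5]:

$$\Omega(x,0)=\{x\},\qquad DG(x,0)(0)\cap C=\{0\}. \tag{16}$$

Here $\Omega(x,0):=\{z\in K\mid g_F(x,z)=0\}$, and $DG$ is the contingent derivative. By [26, formula (15)], $DG(x,0)(0)=T(G(x),0)$ for $x\in K$. The next result is a density theorem of Arrow–Barankin–Blackwell type [1], in the decision space and without convexity.

**Corollary 4.1** *If $F$ is regular in $\mathcal F$, then the solutions satisfying (16) are dense in $S(F)$.*

*Proof* Let $x\in S(F)$, and fix $\lambda_0$ that is strictly positive on $C\setminus\{0\}$. For small $\delta>0$ and $v\in K$, put

$$F_v:=F+\delta e\lambda_0^TF-\delta R+\delta R(v,v)\in\mathcal F.$$

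By Theorem 4.1(i), $d(x,S(F_x))=O(\delta)$, and the map $v\mapsto S(F_v)$ has Lipschitz constant $O(\delta)\le1/2$. Nadler's iteration [20], started at $x$, gives $v\in S(F_v)$ with $\|v-x\|=O(\delta)$. By (3),

$$\chi(g_F(v,z))+\delta\lambda_0^Tg_F(v,z)\le-\delta\|v-z\|^2,\quad\forall z\in K.$$

So $g_F(v,z)\in C$ only for $z=v$. Hence $v\in S(F)$ and $\Omega(v,0)=\{v\}$. Moreover, $T(G(v),0)$ lies in the closed cone $\{y\mid\chi(y)+\delta\lambda_0^Ty\le0\}$, which meets $C$ only at $0$. □

The second consequence allows rough perturbations of both the objective and the feasible set. In particular, $K'$ may be a finite grid.

**Corollary 4.2** *Let $F_f$ be regular in $\mathcal F_O$. There is $c>0$ with the following property. Let $\varepsilon>0$, let $K'\subset U$ be compact with $d_H(K',K)\le\varepsilon$, and let $f':K'\to\mathbb R^m$ be continuous with $\|f'-f\|\le\varepsilon$ on $K'$. Then the weakly efficient set $S'$ of $f'$ on $K'$ satisfies $d_H(S',S(F_f))\le c\,\varepsilon^{1/3}$.*

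*Proof* Both sets are nonempty subsets of $U$, so we may assume that $\varepsilon$ is small. If $x'\in S'$ and $x\in K$ is within $\varepsilon$ of $x'$, then $\gamma_{F_f}(x)=O(\varepsilon)$. Theorem 4.1(ii) gives $d(x',S(F_f))=O(\varepsilon^{1/3})$.

Conversely, let $x\in S(F_f)$ and $\delta:=\varepsilon^{1/3}$. By Theorem 4.1(i), the objective $f-\delta\|\cdot-x\|^2e$ has a weakly efficient point $v\in K$ with $\|v-x\|=O(\delta)$. Thus

$$\chi(f(v)-f(z))\le O(\delta^3)-\delta\|z-x\|^2,\quad\forall z\in K.$$

Let $x'$ maximize $\chi(f(v)-f'(\cdot))$ on $K'$. Then $x'\in S'$, and the maximum is at least $-O(\varepsilon)$. Taking $z\in K$ within $\varepsilon$ of $x'$, we get $\delta\|z-x\|^2=O(\delta^3)$. Hence $\|x'-x\|=O(\delta)$. □

For the (WVVI), the Tikhonov term leads out of Case (a). On convex sets it can be dispensed with, and the exponent improves. The next result covers smooth (WVVIs) and smooth monotone (MWVVIs) on such sets.

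**Corollary 4.3** *Let $K$ also be convex. Let $F$ be of class $C^\infty$, with $(F(x,x)-F(x,z))(x-z)\in C$ for all $x,z\in K$. Then, for almost every $A\in\mathbb B$, there is $c>0$ such that $d(x,S(F+A))^2\le c\,\gamma_{F+A}(x)$ for all $x\in K$.*

*Proof* Put $H(x):=F(x,x)+A$. By Theorem 3.1(i) and Fubini's theorem, for almost every $A$ there is $\tau>0$ such that $\tilde F(x,z):=H(x)+\tau e(z-x)^T$ is regular in $\mathcal F_G$.

We use the following consequence of convexity. If $v\in K$, $L\in\mathbb B$ and $\chi(L(v-z))\le b\|v-z\|^2$ for all $z\in K$, then $\chi(L(v-z))\le0$ for all $z\in K$. Indeed, replace $z$ by $v+s(z-v)$, divide by $s$, and let $s\downarrow0$. Together with the assumption on $F$, this gives $S(\tilde F)=S(H)\subset S(F+A)$. These sets are nonempty by the Hartman–Stampacchia theorem, applied to $H^T\lambda$ for some $\lambda\in\Lambda$.

Let $\gamma_{F+A}(x)=\delta^2$. For a constant $b$, we have $\chi(H(x)(x-z))\le\delta^2+b\|x-z\|^2$ on $K$. Let $x'$ maximize $\chi(H(x)(x-z))-(b+1)\|x-z\|^2$ over $z\in K$. Then $\|x-x'\|\le\delta$. Arguing as for (14) and removing the quadratic term by convexity, we get

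$$\chi\big([H(x)-2(b+1)e(x-x')^T](x'-z)\big)\le0,\quad\forall z\in K.$$

The matrix in brackets is $H(x')+O(\delta)$. Lemma 4.1 for $\tilde F$ therefore gives $d(x',S(\tilde F))=O(\delta)$ for small $\delta$. Larger $\delta$ are covered by the boundedness of $K$. □

The following example shows that the exponent in Theorems 4.1(ii) and 4.2 is optimal, and that no small perturbation improves it.

*Example 4.1* Let $m=n\ge3$, $C=\mathbb R^m_+$, $e=(1,\dots,1)$ and $K=[-1,1]^{n-1}\times[0,1]$. For $u\in\mathbb R^{n-1}$, put $\iota(u):=(u,-\sum_lu_l)$. Then $\chi(\iota(u))\le-\|u\|/m^2$. Define

$$\varphi(x):=x_n^3+x_1x_n^2+x_2x_n,\qquad f(x):=\varphi(x)e+k\,\iota(x_1,\dots,x_{n-1}),$$

where $k$ is fixed below. Let $F_0$ be either $F_f$ or the Minty operator $\nabla f(z)$.

Every $F\in\mathcal F_G$ can be written uniquely as $F(x,z)v=(a(x,z)v)e+k\,\iota(E(x,z)v)$. For $F_0$, the row vector $a=a_0$ does not depend on $k$, and $E=(\mathrm{Id}\ \ 0)$. Let $L$ be a common Lipschitz constant on $K$ of the functions $z\mapsto a_0(x,z)(x-z)$, $x\in K$. Fix $k>2m^2(L+1)$, and let $F$ be sufficiently close to $F_0$ in $C^2$.

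Consider $x\in K$ with $\|x\|\le1/2$, and $s\in[x_n-1,x_n]$. On a neighborhood of this set of pairs, the implicit function theorem gives a map $v(x,s)$, $C^2$-close to $(0,\dots,0,1)$, with $v_n=1$ and $E(x,x-sv)v=0$. Put $\zeta:=x-sv\in K$ and $b(x,s):=a(x,\zeta)v$. Then $g_F(x,\zeta)=s\,b(x,s)e$.

If $z\in K$ and $z_n=\zeta_n$, then $\|E(x,z)(x-z)\|\ge\|z-\zeta\|/2$. By the choice of $k$, it follows that $\chi(g_F(x,z))\le s\,b(x,s)$. Consequently,

$$\gamma_F(x)=\max_{x_n-1\le s\le x_n}s\,b(x,s),\qquad \gamma_F(x)e\in W(x). \tag{17}$$

For the two choices of $F_0$, the function $b$ equals, respectively,

$$\partial_n\varphi(x)-(x_1+3x_n)s+s^2\qquad\text{and}\qquad \partial_n\varphi(x)-2(x_1+3x_n)s+3s^2,$$

where $\partial_n\varphi(x)=x_2+2x_1x_n+3x_n^2$. So, for $F$ near $F_0$,

$$b(x,s)=\alpha(x)+\beta(x)s+\mu(x,s)s^2,\qquad 1/2\le\mu\le4,$$

and $(\beta,\alpha,x_3,\dots,x_n)$ is $C^1$-close to a diffeomorphism fixing $0$. Hence, for all small $\delta\ge0$, there is $x^\delta\in K$ with $\|x^\delta\|\le1/4$, $\alpha(x^\delta)=\beta(x^\delta)=0$ and $x^\delta_n=\delta$. By (17), $x^0\in S(F)$, $\gamma_F(x^\delta)\le4\delta^3$, and $d(0,W(x^\delta))\le4\sqrt m\,\delta^3$.

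Now let $x\in S(F)$ with $\|x\|\le1/2$ and $x_n>\delta/2$. In (17), $s$ takes both signs, so $\alpha(x)=0$. Taking $s=x_n$ gives $\beta(x)\le-x_n/2\le-\delta/4$. Since $\beta$ is Lipschitz, we conclude that $d(x^\delta,S(F))\ge c\delta$ for some $c>0$. Thus no exponent larger than $1/3$ is valid for any $F$ near $F_0$.

Finally, the Tikhonov term in Theorem 3.1(i) cannot be omitted for the (MWVVI), and hence for the (GWVVI).

*Example 4.2* Let $m=n=2$, $C=\mathbb R^2_+$, $e=(1,1)$ and $K=[-2,2]^2$. For odd $l\ge5$, put

$$\psi(t):=t^l(t+1)^2,\qquad V(z):=(\psi(z_1)-z_2,\ z_1).$$

Let $Q(z)$ have the rows $V(z)+a_1$ and $V(z)+a_2$, where $a_1$ and $a_2$ are arbitrary vectors close to $(0,1)$ and $(0,-1)$. Then

$$\chi(g_Q(x,z))=\min_{i=1,2}(V(x)+a_i)^T(x-z)+(\psi(z_1)-\psi(x_1))(x_1-z_1). \tag{18}$$

Call $x$ stationary if $-V(x)$ lies on the segment $[a_1,a_2]$. Every solution in $\operatorname{int}K$ is stationary. For each $|x_1|\le1/2$ there is exactly one stationary point, and it has $|x_2|\le1/2$.

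At such a point, the minimum in (18) is nonpositive, and it vanishes on the nearly horizontal line $x-z\perp a_1-a_2$. Taking $z_1=-1$ on this line shows that there is no solution in $[-1/2,0)\times(-2,2)$.

On the other hand, $\psi\le0$ on $[-2,0]$, and $\psi$ is increasing on $[-1/2,2]$. So, for small $\delta\ge0$, the stationary point with $x_1=-\delta$ has $\gamma_Q(x)\le2\delta^l$. For $\delta=0$ it is a solution, while for $\delta>0$ its distance to $S(Q)$ is at least $\delta$. Since $l$ can be arbitrarily large, constant perturbations alone give no universal exponent.
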